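# A Short Proof of the Preservation Theorem for Approximate Initial-State Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate opacity expresses that an intruder with limited measurement precision can never be certain of a system's secret. The main theorem of Yin and Zamani states that, given an $\varepsilon$-approximate initial-state opacity preserving simulation relation from $S_a$ to $S_b$ and $\delta\ge2\varepsilon$, system $S_a$ is $\delta$-approximate initial-state opaque whenever $S_b$ is $(\delta-2\varepsilon)$-approximate initial-state opaque. We prove this theorem for arbitrary metric systems by one elementary lemma and one chain of approximate language inclusions. The proof needs only two independent one-way simulations. It also exposes a missing condition on initial states in the current-state and infinite-step analogues, as stated in the February 2019 version. We give a two-state counterexample to these analogues and prove them with the condition added.

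## 1. Introduction

### 1.1. Motivations

An intruder who watches the outputs of a cyber-physical system may learn whether it started in a secret state. Yin and Zamani [YZ19] call the system $\delta$-approximate initial-state opaque if every output sequence from a secret initial state can be imitated, up to an error $\delta$, from a non-secret one. For large or infinite systems, one would like to check this property on an abstraction.

The result that permits this is [YZ19, Theorem 5.2], which that paper calls its main theorem. Its proof keeps track of four runs in two systems, and passes between the systems in two separately stated steps. In this paper, we show that the argument fits in one line once its hypotheses and conclusion are written in the same form.

### 1.2. Our Contributions

Opacity says that the secret outputs of a system are approximately included in its non-secret outputs. The relation of [YZ19] consists of two ordinary simulations running in opposite directions, and each gives an inclusion of the same kind. The theorem is therefore the chain

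$$
\text{secret outputs of }S_a\ \sqsubseteq_{\varepsilon}\ \text{secret outputs of }S_b\ \sqsubseteq_{\delta-2\varepsilon}\ \text{non-secret outputs of }S_b\ \sqsubseteq_{\varepsilon}\ \text{non-secret outputs of }S_a .
$$

The complete proof consists of (2.1), Lemma 4.2 and the display in the proof of Theorem 4.3. It uses no external result and assumes neither finiteness nor determinism.

The simplification is one of structure, not a new mechanism. The three links correspond to the three steps of the original proof. Here only one run is ever constructed, and the return from $S_b$ to $S_a$ needs no argument of its own. This form has two further consequences.

- The two simulations need not be inverse to each other, nor have the same precision. The resulting hypothesis is strictly weaker (Corollary 4.4 and Example 4.5).
- For current-state and infinite-step opacity, the relations of [YZ19] do not supply the last link, and Theorems 5.7 and 5.10 of that paper fail as stated (Example 4.8). Both hold, under its standing assumption, once every initial state of $S_b$ is related to an initial state of $S_a$ (Theorem 4.9).

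We also derive its two initial-state results for control systems from one proposition, under an explicit covering assumption on the grids. All references to [YZ19] concern the February 2019 arXiv text. We make no claim about the later journal version [YZL21].

### 1.3. Related Works

The closest earlier proofs are those of [YZ19, Theorem 5.2] and of its exact predecessor [ZYZ18, Theorem 3.7]. The same four-run argument is used for pre-opacity in [HLYZ22, Theorem 2]. The theorem is restated in [LZ20, Proposition 3.4] and [LTYZ22, Theorem 4.2]. We know of no shorter published proof.

Our ingredients are not new. Approximate language inclusion, its triangle inequality, and its relation to approximate simulation are due to Girard and Pappas [GP07]. Lemma 4.2 is their observation, which we prove in the form needed here. The reading of opacity as a language inclusion is standard [Lin11], [LTYZ22, Section 3]. The idea of combining over- and under-approximations to establish opacity goes back to Bryans, Koutny, Mazaré and Ryan [BKMR08]. Finally, the condition added in Theorem 4.9 is familiar from bisimulation, and it is part of the pre-opacity relation of [HLYZ22].

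### 1.4. Organization

Section 2 fixes the notation, and Section 3 writes opacity as an inclusion. Section 4 proves the main theorem and then treats the other two notions of opacity. Section 5 concerns control systems, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

For a relation $R$, we write $A\lhd_R B$ if every $x\in A$ has some $z\in B$ with $(x,z)\in R$. The inverse relation is $R^{-1}$.

Let $(Y,\mathbf d)$ be a metric space, and let $K,L,M$ be sets of finite words over $Y$. For $r\ge0$, we write $K\sqsubseteq_r L$ if every $y_0\cdots y_n\in K$ has some $y'_0\cdots y'_n\in L$ with $\mathbf d(y_i,y'_i)\le r$ for all $i$. The triangle inequality, applied to each letter, gives

$$
K\sqsubseteq_r L\sqsubseteq_s M\quad\Longrightarrow\quad K\sqsubseteq_{r+s}M. \tag{2.1}
$$

### 2.2. System Model

A *metric system* $S=(X,X_0,X_S,U,\longrightarrow,Y,H)$ has states $X$, initial states $X_0\subseteq X$, secret states $X_S\subseteq X$, inputs $U$, transitions ${\longrightarrow}\subseteq X\times U\times X$, and an output map $H$ from $X$ to a metric space $(Y,\mathbf d)$. Any of these sets may be infinite. We put $X_N=X\setminus X_S$.

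Let $\mathbf{Post}(x)$ be the set of successors of $x$ under all inputs. A *run* is a sequence $x_0\cdots x_n$, $n\ge0$, with $x_{i+1}\in\mathbf{Post}(x_i)$ for $i<n$. Its *output* is $H(x_0)\cdots H(x_n)$. For $A\subseteq X$, let $L(A)$ be the set of outputs of runs starting in $A$.

Throughout, $S_a$ and $S_b$ are metric systems over the same $(Y,\mathbf d)$, and subscripts identify their components.

**Definition 2.1.** Let $\varepsilon\ge0$. A relation $R\subseteq X_a\times X_b$ is an *$\varepsilon$-simulation* from $S_a$ to $S_b$ if every $(x,z)\in R$ satisfies

$$
\mathbf d(H_a(x),H_b(z))\le\varepsilon\qquad\text{and}\qquad \mathbf{Post}_a(x)\lhd_R\mathbf{Post}_b(z).
$$

Conditions on initial states will always be stated separately.

## 3. Approximate Opacity

We recall [YZ19, Definition 3.3] in the above notation. As in that paper, the intruder does not observe inputs. Put

$$
L^S=L(X_0\cap X_S),\qquad L^N=L(X_0\cap X_N).
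$$

For $0\le k\le n$, let $L^S_{k,n}$ (respectively, $L^N_{k,n}$) be the set of outputs of runs $x_0\cdots x_n$ with $x_0\in X_0$ and $x_k\in X_S$ (respectively, $x_k\in X_N$).

**Definition 3.1.** For $\delta\ge0$, a metric system is

- *$\delta$-approximate initial-state opaque* if $L^S\sqsubseteq_\delta L^N$;
- *$\delta$-approximate current-state opaque* if $L^S_{n,n}\sqsubseteq_\delta L^N_{n,n}$ for all $n\ge0$;
- *$\delta$-approximate infinite-step opaque* if $L^S_{k,n}\sqsubseteq_\delta L^N_{k,n}$ for all $0\le k\le n$.

The paper [YZ19] has a standing assumption that the first output alone does not reveal the secret. In our notation, it reads

$$
L^S_{0,0}\sqsubseteq_\delta L^N_{0,0}. \tag{3.1}
$$

We need it only in Theorem 4.9(ii).

**Remark 3.2.** Replacing $\sqsubseteq_\delta$ by a bound on the directed Hausdorff distance would lose the endpoint value of $\delta$. Consider a system without transitions, with one secret initial state of output $0$ and non-secret initial states of outputs $1,\frac12,\frac13,\dots$. The directed distance from $L^S$ to $L^N$ is $0$, yet the system is not $0$-approximate initial-state opaque.

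## 4. Approximate Simulation Relations for Opacity

### 4.1. Preservation of Approximate Initial-State Opacity

We first group the conditions of [YZ19, Definition 5.1] by direction.

**Definition 4.1.** A relation $R\subseteq X_a\times X_b$ is an *$\varepsilon$-approximate initial-state opacity preserving ($\varepsilon$-InitSOP) simulation relation* from $S_a$ to $S_b$ if

- **(F)** $R$ is an $\varepsilon$-simulation from $S_a$ to $S_b$, and $X_{a0}\cap X_{aS}\lhd_R X_{b0}\cap X_{bS}$;
- **(B)** $R^{-1}$ is an $\varepsilon$-simulation from $S_b$ to $S_a$, and $X_{b0}\cap X_{bN}\lhd_{R^{-1}}X_{a0}\cap X_{aN}$.

We write $S_a\preceq_I^\varepsilon S_b$ when such a relation exists.

Here (F) is conditions (1)(a), (2) and (3)(a) of the original definition, and (B) is conditions (1)(b), (2) and (3)(b). One lemma handles both.

**Lemma 4.2.** *If $R$ is an $\varepsilon$-simulation from $S_a$ to $S_b$ and $A\lhd_R B$, then $L_a(A)\sqsubseteq_\varepsilon L_b(B)$.*

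*Proof.* Given a run $x_0\cdots x_n$ with $x_0\in A$, choose $z_0\in B$ related to $x_0$, and then successively choose $z_{i+1}\in\mathbf{Post}_b(z_i)$ related to $x_{i+1}$. Then $z_0\cdots z_n$ is a run from $B$, and related states have outputs within $\varepsilon$. ∎

We can now prove the main theorem.

**Theorem 4.3** ([YZ19, Theorem 5.2]). *Let $S_a\preceq_I^\varepsilon S_b$ and $0\le2\varepsilon\le\delta$. If $S_b$ is $(\delta-2\varepsilon)$-approximate initial-state opaque, then $S_a$ is $\delta$-approximate initial-state opaque.*

*Proof.* Lemma 4.2 with (F), the opacity of $S_b$, and Lemma 4.2 with (B) give

$$
L_a^S\ \sqsubseteq_\varepsilon\ L_b^S\ \sqsubseteq_{\delta-2\varepsilon}\ L_b^N\ \sqsubseteq_\varepsilon\ L_a^N .
$$

Hence $L_a^S\sqsubseteq_\delta L_a^N$ by (2.1). ∎

The proof never uses that the relations in (F) and (B) are inverse to each other.

**Corollary 4.4.** *Let $R_1$ be an $\varepsilon_1$-simulation from $S_a$ to $S_b$, and let $R_2$ be an $\varepsilon_2$-simulation from $S_b$ to $S_a$, such that*

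$$
X_{a0}\cap X_{aS}\lhd_{R_1}X_{b0}\cap X_{bS},\qquad X_{b0}\cap X_{bN}\lhd_{R_2}X_{a0}\cap X_{aN}.
$$

*If $S_b$ is $\delta$-approximate initial-state opaque, then $S_a$ is $(\varepsilon_1+\delta+\varepsilon_2)$-approximate initial-state opaque.*

*Proof.* As above, $L_a^S\sqsubseteq_{\varepsilon_1}L_b^S\sqsubseteq_\delta L_b^N\sqsubseteq_{\varepsilon_2}L_a^N$. ∎

**Example 4.5.** Let both systems have a secret state $s$ and a non-secret state $p$, both initial and both with output $0$. Let $S_b$ have no transitions, and let $S_a$ have only the loop $p\to p$. Corollary 4.4 applies with $R_1=\{(s,s)\}$, $R_2=\{(p,p)\}$ and $\varepsilon_1=\varepsilon_2=\delta=0$.

However, $S_a\preceq_I^\varepsilon S_b$ fails for every $\varepsilon$. Condition (B) forces $(p,p)\in R$, and then the loop violates (F).

**Remark 4.6.** Both ingredients of the proof already appear in special cases of the theorem.

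First, take two systems without transitions, each with one secret and one non-secret initial state. Let their outputs be $y_0,y_3$ in $S_a$ and $y_1,y_2$ in $S_b$, respectively. The theorem then says that $\mathbf d(y_0,y_1)\le\varepsilon$, $\mathbf d(y_1,y_2)\le\delta-2\varepsilon$ and $\mathbf d(y_2,y_3)\le\varepsilon$ imply $\mathbf d(y_0,y_3)\le\delta$. This is the triangle inequality as we use it. The real outputs $(y_0,y_1,y_2,y_3)=(0,\varepsilon,\delta-\varepsilon,\delta)$ show that the loss $2\varepsilon$ is sharp.

Second, let $R$ and $R^{-1}$ be $0$-simulations between systems $T$ and $T'$, and let $(x,z)\in R$. Let $S_a$ be the disjoint union of $T$ and $T'$, with secret initial state $x$ and non-secret initial state $z$. Let $S_b$ consist of two copies of $T'$, whose initial states are the two copies of $z$, only the first being secret. Relate $T$ to the first copy by $R$, and $T'$ to the second by the identity. The theorem with $\varepsilon=\delta=0$ then says that $L_T(\{x\})\subseteq L_{T'}(\{z\})$. This is Lemma 4.2 for exact bisimulations.

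### 4.2. Preservation of Approximate Current-State and Infinite-Step Opacity

The following restates [YZ19, Definitions 5.6 and 5.9].

**Definition 4.7.** A relation $R\subseteq X_a\times X_b$ is an *$\varepsilon$-CurSOP simulation relation* if $R$ and $R^{-1}$ are $\varepsilon$-simulations, $X_{a0}\lhd_R X_{b0}$, and every $(x,z)\in R$ satisfies

$$
\begin{aligned}
\mathbf{Post}_a(x)\cap X_{aS}\ &\lhd_R\ \mathbf{Post}_b(z)\cap X_{bS},\\
\mathbf{Post}_b(z)\cap X_{bN}\ &\lhd_{R^{-1}}\ \mathbf{Post}_a(x)\cap X_{aN}.
\end{aligned}\tag{4.1}
$$

It is an *$\varepsilon$-InfSOP simulation relation* if it is also an $\varepsilon$-InitSOP simulation relation.

Theorems 5.7 and 5.10 of [YZ19] assert the analogues of Theorem 4.3 for these relations. The last link of the chain must now start from an arbitrary initial state of $S_b$, and Definition 4.7 does not provide for this.

**Example 4.8.** Let both systems be the cycle $p\to s\to p$, with a single input, constant output, and secret set $\{s\}$. Put $X_{a0}=\{p\}$ and $X_{b0}=\{p,s\}$. Both systems satisfy (3.1). The identity is a $0$-InfSOP, and hence a $0$-CurSOP, simulation relation from $S_a$ to $S_b$.

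Exchanging $p$ and $s$ along a run shows that $S_b$ is $0$-approximate infinite-step and current-state opaque. In $S_a$, the only run with one transition from an initial state is $ps$. Thus $L^S_{a,1,1}\ne\varnothing=L^N_{a,1,1}$, and $S_a$ has neither property for any $\delta$.

One additional condition repairs both statements.

**Theorem 4.9.** *Let $0\le2\varepsilon\le\delta$, and let $R$ be an $\varepsilon$-CurSOP simulation relation from $S_a$ to $S_b$ such that $X_{b0}\lhd_{R^{-1}}X_{a0}$.*

*(i) If $R$ is an $\varepsilon$-InfSOP simulation relation and $S_b$ is $(\delta-2\varepsilon)$-approximate infinite-step opaque, then $S_a$ is $\delta$-approximate infinite-step opaque.*

*(ii) If $S_a$ satisfies (3.1) and $S_b$ is $(\delta-2\varepsilon)$-approximate current-state opaque, then $S_a$ is $\delta$-approximate current-state opaque.*

*Proof.* Let $1\le k\le n$, with $k=n$ in case (ii). Apply the construction of Lemma 4.2 to $X_{a0}\lhd_R X_{b0}$. By (4.1), we can choose $z_k$ secret whenever $x_k$ is secret. The same construction applied to $X_{b0}\lhd_{R^{-1}}X_{a0}$ lets us match a non-secret state at time $k$ by a non-secret state. Hence

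$$
L^S_{a,k,n}\ \sqsubseteq_\varepsilon\ L^S_{b,k,n}\ \sqsubseteq_{\delta-2\varepsilon}\ L^N_{b,k,n}\ \sqsubseteq_\varepsilon\ L^N_{a,k,n},
$$

and (2.1) applies. The remaining case $k=0$ is Theorem 4.3 in (i), and it is (3.1) in (ii). ∎

## 5. Opacity of Control Systems

In this section, we obtain the relations to which [YZ19] applies Theorem 4.3. The estimates are those of that paper, arranged so that one argument covers both directions and both of its stability assumptions.

Let $\Sigma=(\mathbb X,\mathbb S,\mathbb U,f,\mathbb Y,h)$, where $\mathbb X,\mathbb U,\mathbb Y$ are subsets of normed spaces, $\mathbb S\subseteq\mathbb X$ is the secret set, and $f:\mathbb X\times\mathbb U\to\mathbb X$. The output map $h:\mathbb X\to\mathbb Y$ satisfies $\|h(x)-h(z)\|\le\alpha(\|x-z\|)$ for some $\alpha\in\mathcal K_\infty$, the class of increasing bijections of $[0,\infty)$. The system $S(\Sigma)$ has states $\mathbb X$ and transitions $x\to f(x,u)$.

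The symbolic model $S_{\mathsf q}(\Sigma)$ has states $X_{\mathsf q}\subseteq\mathbb X$, secret states $X_{\mathsf q}\cap\mathbb S$, and inputs $U_{\mathsf q}\subseteq\mathbb U$. It has a transition from $z$ to $z'$ under $v$ exactly when $\|z'-f(z,v)\|\le\eta$. In both systems, all states are initial and outputs are given by $h$.

We assume the following covering property, which is the purpose of the conditions in [YZ19] on the grid sizes $\eta,\mu>0$.

**(C)** Every point of $\mathbb S$ is within $\eta$ of a point of $X_{\mathsf q}\cap\mathbb S$. Every point of $\mathbb X\setminus\mathbb S$ is within $\eta$ of a point of $X_{\mathsf q}\setminus\mathbb S$. Every point of $\mathbb U$ is within $\mu$ of a point of $U_{\mathsf q}$.

**Proposition 5.1.** *Assume (C), let $\varepsilon>0$, and put $r=\alpha^{-1}(\varepsilon)$. Suppose that $Q\subseteq\mathbb X\times\mathbb X$ satisfies, for all $x,z,z'\in\mathbb X$ and $u,v\in\mathbb U$:*

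*(a) $\|x-z\|\le\eta$ implies $(x,z)\in Q$, and $(x,z)\in Q$ implies $\|x-z\|\le r$;*

*(b) if $(x,z)\in Q$, $\|u-v\|\le\mu$ and $\|z'-f(z,v)\|\le\eta$, then $(f(x,u),z')\in Q$.*

*Then $S(\Sigma)\preceq_I^\varepsilon S_{\mathsf q}(\Sigma)\preceq_I^\varepsilon S(\Sigma)$.*

*Proof.* Let $R=Q\cap(\mathbb X\times X_{\mathsf q})$ and $(x,z)\in R$. By (a), the outputs of $x$ and $z$ are within $\varepsilon$. Given a transition from $x$ under $u$, use (C) to choose $v\in U_{\mathsf q}$ and $z'\in X_{\mathsf q}$ as in (b). Given a transition from $z$ to $z'$ under $v$, take $u=v$. By (b), both $R$ and $R^{-1}$ are $\varepsilon$-simulations.

By (a) and (C), every state is related to a symbolic state of the same secrecy status, and every symbolic state is related to itself. Thus both $R$ and $R^{-1}$ satisfy Definition 4.1. ∎

Two choices of $Q$ recover, under (C), the initial-state results of [YZ19, Section 6].

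**Incremental stability** ([YZ19, Theorem 6.7]). The hypotheses give increasing functions $\beta(\cdot,1)$ and $\gamma$, vanishing at $0$, with

$$
\|f(x,u)-f(z,v)\|\le\beta(\|x-z\|,1)+\gamma(\|u-v\|),\qquad \beta(r,1)+\gamma(\mu)+\eta\le r.
$$

Take $Q=\{(x,z):\|x-z\|\le r\}$. Then (a) holds because $\eta\le r$, and (b) follows from the triangle inequality.

**Lyapunov functions** ([YZ19, Theorem 6.9]). The data are a function $V:\mathbb X\times\mathbb X\to[0,\infty)$ and $\alpha_1,\alpha_2,\kappa,\lambda,\hat\gamma\in\mathcal K_\infty$ with

$$
\begin{gathered}
\alpha_1(\|x-z\|)\le V(x,z)\le\alpha_2(\|x-z\|),\\
V(f(x,u),f(z,v))\le\max\{\kappa(V(x,z)),\lambda(\|u-v\|)\},\\
V(x,x')-V(x',x'')\le\hat\gamma(\|x-x''\|).
\end{gathered}
$$

With $c=\alpha_1(r)$, the hypotheses are $\alpha_2(\eta)\le c$ and $\max\{\kappa(c),\lambda(\mu)\}+\hat\gamma(\eta)\le c$.

Take $Q=\{(x,z):V(x,z)\le c\}$. The first displayed line and $\alpha_2(\eta)\le c$ give (a). The third line with $x''=x$ shows that $V$ is symmetric. Therefore, in the situation of (b),

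$$
V(f(x,u),z')\le V(f(x,u),f(z,v))+\hat\gamma(\eta)\le\max\{\kappa(c),\lambda(\mu)\}+\hat\gamma(\eta)\le c .
$$

## 6. Conclusion

We proved the preservation theorem for approximate initial-state opacity by composing three approximate language inclusions. An abstraction only has to over-approximate the secret outputs and under-approximate the non-secret ones, and these two facts can be certified independently. The same chain treats infinite-step opacity and, under (3.1), current-state opacity, provided that the corresponding relations match initial states in both directions. A natural next step is to construct the two approximations separately, with a different precision for each.
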